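# Sharp Growth Conditions for Linear Sieves in ACE-Type Methods

Claude

*Autonomous unpublished manuscript*

Koyak proved that sieve estimates of optimal transformations are consistent when the first two sample moments converge uniformly over the sieve. We weaken this hypothesis and determine how fast a linear sieve may then grow. Under Koyak's two regularity assumptions, the weaker hypothesis gives convergence of the minimized criterion, and $\mathbf L^2$ convergence of the minimizer after clipping at $\pm\log N$. For continuous marginals and $m_N\uparrow\infty$, the criterion converges in probability in all ACE-type problems and for all linear sieves of dimension at most $m_N$ if and only if $m_N\lambda(m_N/N)\to0$, where $\lambda$ measures dependence between rare events. For a given sieve of dimension at most $N^\tau$, $\tau<1$, a leverage condition characterizes such convergence over distributions with bounded pairwise density ratios. For polynomials of degree $N^\tau$, the critical exponent is $3/4$ for densities bounded away from $0$ and $\infty$ on a cube, and $(1-\rho)/2$ for nonsingular normal data with largest absolute correlation $\rho$. Uniform convergence already fails above $1/2$ and $0$, respectively.

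*Key words and phrases.* ACE, optimal transformations, method of sieves, leverage, tail dependence.

## 1. Introduction

A sieve estimate is usually shown to be consistent by proving that the sample moments in its criterion converge uniformly. Koyak (1990) carried out this program for optimal transformations of variables. We show that the method continues to work well after uniform convergence has failed, and we locate the point at which it breaks down.

**1.1. ACE-type problems.** Let $\mathbf X=(X_1,\dots,X_M)'$, $M\ge2$, have distribution $F$, with nondegenerate marginals $F_j$. Let $\Phi$ consist of the transformations $\phi=(\phi_1(X_1),\dots,\phi_M(X_M))'$ whose coordinates have mean 0 and variance 1. Write $U(\phi)$ for the correlation matrix of $\phi$. An *ACE-type problem* is that of minimizing

$$\zeta(\phi)=T(U(\phi)),\qquad\phi\in\Phi,$$

where $T\ge0$ is defined on correlation matrices and is continuous at the nonsingular ones. The infimum is denoted by $\zeta^*$ and the set of minimizers by $\Phi^*$.

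Koyak's functionals $T^2(U)=\inf_{A\in\mathbf A(U)}\operatorname{trace}A'UA$ are of this kind. They cover canonical correlation, principal components and the *regression problem* of Breiman and Friedman (1985). In the last of these, with response $X_j$,

$$T^2(U)=\min\{a'Ua:\ a_j=1\}\le1-U_{jl}^2,\qquad l\ne j.\tag{1.1}$$

**1.2. Earlier work.** Koyak's Theorem 2.1 gives consistency for *uniformly $\mathbf L^2$ consistent* (UL2C) sieves, over which the sample means and second moments of standardized transformations converge uniformly. His Theorem 3.1 treats *bounded regression sieves*. These are spanned by the constants and $m=[N^\tau]$ uniformly bounded functions, which may depend on $m$ and whose covariance matrix has smallest eigenvalue at least $cm^{-\alpha}$. He obtains UL2C for $\tau<1/(2+2\alpha)$.

Burman (1991) found rates of convergence for splines. Penalized kernel estimates were studied by Fukumizu, Bach and Gretton (2007) and by Tan, Buja and Ma (2015).

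For general linear sieves, the best conditions known to us come from the matrix inequalities of Rudelson (1999) and Tropp (2012). These were applied to series regression by Cohen, Davenport and Leviatan (2013), Belloni, Chernozhukov, Chetverikov and Kato (2015), and Chen and Christensen (2015). They yield UL2C when $\sup_xf^2(x)/Ef^2=o(N/\log N)$ uniformly over the sieve. This permits $\tau<1/(1+\alpha)$ for bounded regression sieves, and degree $N^\tau$ with $\tau<1/2$ for polynomials on a cube.

Our results place no bounds on the basis functions or on their covariance matrix. They allow the sieve to interpolate many observations in each variable. The estimate breaks down when the *same* observation can be isolated in two variables.

**1.3. Mathematical framework.** The sample $\mathbf X^{(1)},\dots,\mathbf X^{(N)}$ is the start of an i.i.d. sequence from $F$. Population and sample means are written $\mu$ and $\hat\mu$, and we put $\|f\|^2=\mu(f^2)$ and $\|f\|_N^2=\hat\mu(f^2)$. For a transformation, $\|\phi\|^2=\sum_j\|\phi_j\|^2$, and $d$ denotes distance to a set in the population norm. The centered functions in $\mathbf L^2(F_j)$ form the Hilbert space $\mathbf H_j$.

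Let $\hat\Phi_N$ be the set of square-integrable transformations with $\hat\mu(\phi_j)=0$ and $\|\phi_j\|_N=1$. On this set put $\hat\zeta_N(\phi)=T(\hat U(\phi))$, where $\hat U$ is the sample correlation matrix. Outer probability is understood where measurability is in doubt.

**1.4. Assumptions on $F$.** We use Koyak's two assumptions, citing each where it is needed.

ASSUMPTION 1. The closure of $\{U(\phi):\phi\in\Phi\}$ contains no singular matrix.

ASSUMPTION 2. If a minimizing sequence for $\zeta$ in $\Phi$ converges weakly, then it converges in norm.

Under Assumption 1, every regression problem has $\zeta^*>0$.

## 2. The method of sieves without uniform convergence

Given sets $D_{N,j}\subset\mathbf R$, let $\phi_j^\circ$ equal $\phi_j$ outside $D_{N,j}$ and $0$ on it.

DEFINITION 2.1. Random sets $\mathcal S_N\subset\hat\Phi_N$ form a *trimmed $\mathbf L^2$ consistent* (TL2C) sieve if there are nonrandom Borel sets with $F_j(D_{N,j})\log^2N\to0$ such that

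$$d(\phi,\mathcal S_N)\to0\quad\text{for every }\phi\in\Phi,\tag{2.1a}$$

$$\sup_{\phi\in\mathcal S_N}\big\{|\mu(\phi_j^\circ)|+(\|\phi_j^\circ\|-1)_+\big\}\to0\quad\text{for every }j,\tag{2.1b}$$

$$\sup_{\phi\in\mathcal S_N}|\hat\mu(\phi_j\phi_l)-\mu(\phi_j^\circ\phi_l^\circ)|\to0\quad\text{for }j\ne l.\tag{2.1c}$$

The sieve is TL2C *a.s.* or *in probability* according to the mode of these limits.

Since (2.1c) omits $j=l$, a function in the sieve may have all of its sample variance at a single observation.

Let $\hat\zeta_N^*=\inf_{\mathcal S_N}\hat\zeta_N$, and let $\hat\phi^{(N)}\in\mathcal S_N$ attain this infimum to within $1/N$. The *clipped estimate* $\bar\phi^{(N)}$ has coordinates

$$\bar\phi^{(N)}_j=\max\{-\log N,\ \min(\hat\phi_j^{(N)},\log N)\}.$$

It is computed without knowledge of the sets $D_{N,j}$.

**THEOREM 2.1.** *Let Assumption 1 hold, and let $\{\mathcal S_N\}$ be TL2C, a.s. or in probability. Then, in the same mode:*

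(i) $\hat\zeta_N^*\to\zeta^*$;

(ii) *under Assumption 2, $d((\hat\phi^{(N)})^\circ,\Phi^*)\to0$ and $d(\bar\phi^{(N)},\Phi^*)\to0$.*

A UL2C sieve is TL2C a.s. with every $D_{N,j}$ empty, so Koyak's Theorem 2.1 is a special case.

PROOF. We need (2.1a) only along one minimizing sequence for $\zeta$. By the subsequence criterion for convergence in probability, it is therefore enough to argue on a sample path where (2.1) holds.

If $\psi^{(N)}\in\mathcal S_N$ converges to $\phi\in\Phi$, then so does $(\psi^{(N)})^\circ$, and (2.1c) gives $\hat U(\psi^{(N)})\to U(\phi)$. Hence $\limsup\hat\zeta_N^*\le\zeta^*$.

By (2.1b), there are $u_j=u_j^{(N)}\in\mathbf H_j$ with $\|u_j\|\le1$ and $\|u_j-(\hat\phi_j^{(N)})^\circ\|\to0$. We restore the missing variance by choosing $v_j\in\mathbf H_j$ for $j=1,\dots,M$ in turn.

If $F_j$ has finite support, then $D_{N,j}$ is eventually null, and the strong law allows us to take $\|u_j\|=1$ and $v_j=0$. Otherwise $\mathbf H_j$ is infinite-dimensional. We then choose $v_j$ with $\|v_j\|^2=1-\|u_j\|^2$, orthogonal in $\mathbf L^2(F)$ to $u_1,\dots,u_M$, to $v_1,\dots,v_{j-1}$, and to the first $N$ members of a fixed orthonormal basis of $\mathbf H_j$.

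Now $\chi^{(N)}=u+v$ belongs to $\Phi$, and $U_{jl}(\chi^{(N)})=\mu(u_ju_l)$ for $j\neq l$. By (2.1c), $\hat U(\hat\phi^{(N)})-U(\chi^{(N)})\to0$. The function $T$ is continuous at each point of the compact set in Assumption 1, so $\hat\zeta_N^*-\zeta(\chi^{(N)})\to0$. This proves (i) and shows that $\{\chi^{(N)}\}$ is a minimizing sequence.

Every subsequence of $\{\chi^{(N)}\}$ has a weakly convergent subsequence. By Assumption 2, the latter converges in norm to some $\phi^*\in\Phi^*$. Since $v_j\to0$ weakly, we have $\|v_j\|^2=\mu(v_j\chi_j^{(N)})\to0$ along it. Hence $(\hat\phi^{(N)})^\circ\to\phi^*$. Finally, clipping is a contraction, so

$$\|\bar\phi_j^{(N)}-\phi_j^*\|\le\|(\hat\phi_j^{(N)})^\circ-\phi_j^*\|+\|(|\phi_j^*|-\log N)_+\|+F_j(D_{N,j})^{1/2}\log N\to0.\qquad\square$$

## 3. Consistent sieves

A *linear sieve of size $m_N$* is specified by nonrandom linear spaces $V_{N,j}$ of square-integrable functions. They contain the constants, have dimension at most $m_N$, and satisfy $d(f,V_{N,j})\to0$ for each $f\in\mathbf L^2(F_j)$. We take

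$$\mathcal S_N=\{\phi\in\hat\Phi_N:\ \phi_j\in V_{N,j}\text{ for all }j\}.$$

The sieve is *nested* if $V_{N,j}\subset V_{N+1,j}$. The results of this section are proved in the Appendix.

**3.1. Arbitrary linear sieves.** For $t>0$, define

$$\lambda(t)=\max_{j\ne l}\ \sup_{a,b}\frac{E[a(X_j)b(X_l)]}{\max\{\mu(a),\mu(b)\}},$$

where $a$ and $b$ take values in $[0,1]$ and $0<\max\{\mu(a),\mu(b)\}\le t$. This resembles the tail dependence functions of extreme value theory [Ledford and Tawn (1996)], except that all rare events are considered.

**THEOREM 3.1.** *Let $m_N\le N$ be nondecreasing and tend to infinity.*

(i) *If*
$$m_N\lambda(m_N/N)\to0,\tag{3.1}$$
*then every linear sieve of size $m_N$ is TL2C in probability.*

(ii) *If $\sum_NN^{-1}m_N\lambda(m_N/N)<\infty$, then every nested linear sieve of size $m_N$ is TL2C a.s.*

(iii) *Suppose that the marginals are continuous, Assumption 1 holds and (3.1) fails. Then there are a nested linear sieve of size $m_N$ and a regression problem for which $\limsup\operatorname{Prob}(\hat\zeta_N^*=0)>0$, although $\zeta^*>0$.*

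We say that $F$ has *bounded density ratios* if each pair $(X_j,X_l)$, $j\ne l$, has density at most $C_0<\infty$ with respect to $F_j\times F_l$. In that case $t\le\lambda(t)\le C_0t$ for $t\le1$, and (3.1) reads $m_N=o(N^{1/2})$.

In general, put

$$\tau_F=\sup\{\tau\in(0,1):N^\tau\lambda(N^{\tau-1})\to0\},\qquad\sup\emptyset=0.$$

The exact replacement for Koyak's exponent $1/(2+2\alpha)$ is as follows.

**COROLLARY 3.1a.** *Let $0<\tau<1$ and $\tau^*=\max\{1/(1+\alpha),\tau_F\}$. If $\tau<\tau^*$, every bounded regression sieve with exponents $\alpha,\tau$ is TL2C in probability. It is TL2C a.s. if, in addition, it is nested or $\tau<1/(1+\alpha)$. If $\tau>\tau^*$, the marginals are continuous and Assumption 1 holds, then some such sieve has $\limsup\operatorname{Prob}(\hat\zeta_N^*=0)>0$ in a regression problem.*

The range $\tau<1/(1+\alpha)$ is the known one described in Section 1.2.

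REMARK. With continuous marginals, no condition on size alone can give $\mathbf L^2$ consistency of every unclipped minimizer. Adjoin to $V_{N,j}$ the indicator of a set of probability $N^{-3}$. Eventually this set contains no observation, and any multiple of its indicator can be added to a minimizer.

**3.2. A leverage criterion.** A particular sieve may be allowed to grow faster than (3.1). The *hat matrix* of $V_{N,j}$ is the orthogonal projection of $\mathbf R^N$ onto $\{(f(X_j^{(i)}))_{i\le N}:f\in V_{N,j}\}$. Its $i$th diagonal entry is the *leverage* $h_{ij}$. Put

$$\nu_j(\varepsilon)=\#\{i\le N:h_{ij}>\varepsilon\}.$$

Fix the marginals, and let $\mathcal F$ be the class of distributions that have these marginals and bounded density ratios.

**THEOREM 3.2.** *For a linear sieve of size $m_N\le N^\tau$, where $\tau<1$, the following are equivalent:*

(i) *under $F_1\times\cdots\times F_M$, $\nu_j(\varepsilon)\nu_l(\varepsilon)/N\to0$ in probability for all $\varepsilon>0$ and $j\ne l$;*

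(ii) *the sieve is TL2C in probability under every $F\in\mathcal F$;*

(iii) *$\hat\zeta_N^*\to\zeta^*$ in probability for every ACE-type problem and every $F\in\mathcal F$ satisfying Assumption 1.*

*Moreover, if the sieve is nested, it is TL2C a.s. under any $F\in\mathcal F$ for which, a.s.,*

$$\max_{i\le N}\min(h_{ij},h_{il})\to0\quad\text{for all }j\ne l.\tag{3.2}$$

In linear regression, Huber's (1973) condition asks that the largest leverage tend to 0. Condition (i) tolerates $o(N^{1/2})$ observations of leverage 1 in every variable.

**3.3. Polynomial sieves.** We consider two cases.

(a) $F$ has a density on the unit cube that is bounded away from $0$ and $\infty$. Put $\tau^*=3/4$.

(b) $F$ is nonsingular normal, and $\rho$ is the largest absolute correlation between distinct coordinates. Put $\tau^*=(1-\rho)/2$.

**THEOREM 3.3.** *In either case Assumption 1 holds. Let $V_{N,j}$ consist of the polynomials of degree less than $m_N=[N^\tau]$, where $0<\tau<1$. If $\tau<\tau^*$, the sieve is TL2C a.s. If $\tau>\tau^*$, there is a regression problem in which $\hat\zeta_N^*\to0$ a.s., although $\zeta^*>0$.*

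These sieves are not UL2C for $\tau>1/2$ in case (a), or for any $\tau>0$ in case (b). Indeed, the Chebyshev polynomial of degree $m_N-1$ for the sample range is bounded by 1 on the data. With probability tending to 1, the points beyond the sample maximum by at least $N^{-1}/\log N$ in case (a), or by at least 1 in case (b), have mass at least $N^{-2}$. By (A.9) below, the polynomial exceeds every power of $N$ there. Its variance therefore diverges in probability.

## 4. Discussion

In regression with a fixed response, truncated least squares is consistent over essentially arbitrary spaces of dimension nearly $N$ [Györfi, Kohler, Krzyżak and Walk (2002)]. We have borrowed the clipping step from that theory. Theorem 3.1 shows the cost of transforming the response as well. With continuous marginals, the dimension that is safe for all bases falls to $o(N^{1/2})$ at best, and it depends on $F$ only through $\lambda$.

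Poorly conditioned bases do occur in applications. Giuliani and Lombardi (2025) use polynomials to estimate maximal correlation, and Ballarin, Gonon and Grigoryeva (2026) study ill-conditioned random feature sieves.

We have not decided the boundary case $\tau=\tau^*$ of Theorem 3.3, and we do not claim that the series condition in Theorem 3.1(ii) is necessary. Koyak's regularized sieves fall under Theorem 2.1, but we have not sharpened their rates.

## APPENDIX

We use two matrix inequalities [Tropp (2011), Corollary 1.3; Tropp (2012), Theorem 1.1]. Let $Z_1,\dots,Z_n$ be independent matrices with at most $m$ rows and columns, and with spectral norms at most $R$. If they are centered, and both $\sum EZ_iZ_i'$ and $\sum EZ_i'Z_i$ have norm at most $\sigma^2$, then

$$\operatorname{Prob}\Big(\max_{k\le n}\Big\|\sum_{i\le k}Z_i\Big\|\ge s\Big)\le2m\exp\Big(-\frac{s^2/2}{\sigma^2+Rs/3}\Big).\tag{A.1}$$

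If instead they are nonnegative definite and $\|\sum EZ_i\|\le s_0\le s$, then

$$\operatorname{Prob}\Big(\Big\|\sum Z_i\Big\|\ge s\Big)\le m(es_0/s)^{s/R}.\tag{A.2}$$

Below, $c$ and $C$ are positive constants that may change from line to line.

Our first lemma is a population version of the reweighting lemma of Cohen, Lee, Musco, Musco, Peng and Sidford (2015, Lemma 1). The fixed point in its proof is a scatter functional of the type studied by Maronna (1976).

**LEMMA A.1.** *Let $V$ be a linear space of $F_j$-square-integrable functions, of dimension at most $m$, and let $K>0$. There is a Borel function $w$ with values in $[0,1]$ such that $F_j(w<1)\le m/K$ and $w(x)f^2(x)\le K\mu(wf^2)$ for all $x$ and all $f\in V$.*

PROOF. Let $\beta$ be a column of basis functions. For $\varepsilon>0$, put $G(w)=\varepsilon I+\mu(w\beta\beta')$. The map

$$w\mapsto\min\{1,\ K/(\beta'G(w)^{-1}\beta)\}$$

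is increasing in $w$ and in $\varepsilon$. Its iterates from $w=1$ decrease to a fixed point $w_\varepsilon$, which is increasing in $\varepsilon$.

The function $w_\varepsilon\beta'G(w_\varepsilon)^{-1}\beta$ is at most $K$, equals $K$ where $w_\varepsilon<1$, and has mean at most $m$. Thus $F_j(w_\varepsilon<1)\le m/K$. Also, $w_\varepsilon(a'\beta)^2\le Ka'G(w_\varepsilon)a$ by the Cauchy–Schwarz inequality. Let $\varepsilon\downarrow0$. $\square$

**LEMMA A.2.** *Let $p,q$ be nonnegative quadratic forms on function spaces $V,W$ of dimension at most $m$. Suppose that a function $u(\mathbf x)$ satisfies $\mu(u^2f^2)\le p(f)$ and $\sup u^2f^2\le Kp(f)$ for $f\in V$, and that $v$ satisfies the same conditions for $q$ and $W$. Let $0<\delta\le1$. Outside an event of probability $2m\exp\{-n\delta^2/(6K)\}$,*

$$|(\hat\mu-\mu)(uvfg)|\le\delta\{p(f)q(g)\}^{1/2}\quad\text{for all }f\in V,\ g\in W,\ n\le N\le2n.$$

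PROOF. If $p(f)=0$, then $uf=0$. Let $\xi$ list the functions $uf$ as $f$ runs through a $p$-orthonormal basis of $V$ modulo this null space. Define $\eta$ likewise for $W$. Both vectors have squared length at most $K$ and second moment matrix at most $I$. Apply (A.1) to $2n$ copies of $\xi\eta'-E\xi\eta'$, with $R=2K$, $\sigma^2=2nK$ and $s=n\delta$. $\square$

The function $\lambda$ is nondecreasing, and $\min(t,1)\le\lambda(t)\le1$. Rescaling both functions in its definition, or $b$ alone, gives

$$\lambda(rt)\le r\lambda(t)\quad(r\ge1),\qquad\mu(ab)\le\lambda(t)\max\{\mu(a),\mu(b)\}\quad\text{if }\mu(a)\le t.\tag{A.3}$$

The next lemma is a level-set estimate of Cheeger type; compare Lawler and Sokal (1988).

**LEMMA A.3.** *If $j\ne l$ and $F_j(f\ne0)\le t$, then $E|f(X_j)g(X_l)|\le\lambda(t)^{1/2}(\|f\|^2+\|g\|^2)$.*

PROOF. Put $\theta=\lambda(t)^{1/2}$, and integrate $\operatorname{Prob}(|f|>r,|g|>s)$ over $r,s>0$. The regions $s\le\theta r$ and $r\le\theta s$ contribute at most $\theta\|f\|^2/2$ and $\theta\|g\|^2/2$. Elsewhere $\theta<s/r<1/\theta$, and (A.3) bounds the integrand by $\theta^2\{\operatorname{Prob}(|f|>r)+\operatorname{Prob}(|g|>s)\}$. This region contributes at most $\theta(\|f\|^2+\|g\|^2)/2$. $\square$

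**LEMMA A.4.** *Consider leverages for spaces of dimension at most $m$ in a sample of size $n\ge2$.*

(i) *The variable $\bar h=E[h_{1j}\mid\mathbf X^{(2)},\dots,\mathbf X^{(n)}]$ satisfies $E\bar h^2\le4m^2/n^2$.*

(ii) *If the density ratios are at most $C_0$, then for $j\ne l$, $0<\varepsilon<1$ and $r_j,r_l\ge0$,*

$$\operatorname{Prob}\{h_{1j}>\varepsilon,\ h_{1l}>\varepsilon,\ \nu_j(\varepsilon/2)\le r_j,\ \nu_l(\varepsilon/2)\le r_l\}\le\frac{12C_0r_jr_l}{\varepsilon n^2}.$$

Part (i) extends to second moments the exchangeability argument in Theorem 1 of Cohen et al. (2015).

PROOF. We suppress $j$. The formula

$$h_i=\sup\Big\{f^2(X^{(i)}):\ f\in V,\ \sum_kf^2(X^{(k)})\le1\Big\}$$

shows that a leverage cannot decrease when the space is enlarged or another observation is deleted. In a sample of size $n+1$, let $e_{ik}\in[0,1]$ be the increase in $h_i$ caused by deleting observation $k$. Leverages sum to the rank, which deletion cannot increase. Therefore

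$$\sum_{i\ne k}e_{ik}\le h_k.\tag{A.4}$$

By exchangeability and (A.4),

$$n(n+1)E\bar h^2=E\sum_{i\ne k}(h_i+e_{ik})(h_k+e_{ki})\le m^2+3m,$$

which proves (i).

For (ii), let $p_j$ be the conditional probability of $\{h_{1j}>\varepsilon,\ \nu_j(\varepsilon/2)\le r_j\}$ given observations $2,\dots,n$. The probability to be bounded is at most $C_0E[p_jp_l]$.

As before, $n(n+1)Ep_j^2$ is the expected number of ordered pairs $(i,k)$, in a sample of size $n+1$, with the following property: after either member is deleted, the other has leverage above $\varepsilon$, and $\nu_j(\varepsilon/2)\le r_j$. If such a pair exists, then $r_j\ge1$, and the set $\mathcal N=\{i:h_i>\varepsilon/2\}$ has at most $r_j+1\le2r_j$ members.

If a pair has $i\notin\mathcal N$, then $e_{ik}>\varepsilon/2$. By (A.4), this forces $k\in\mathcal N$, and each $k$ admits at most $2/\varepsilon$ such $i$. The number of pairs is thus at most $4r_j^2+8r_j/\varepsilon\le12r_j^2/\varepsilon$. The Cauchy–Schwarz inequality completes the proof. $\square$

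**A reduction.** Every linear sieve satisfies (2.1a) in probability. Indeed, if $f_N\in V_{N,j}$ and $f_N\to\phi_j$, then $E\|f_N-\phi_j\|_N^2\to0$, so the sample standardization of $f_N$ converges to $\phi_j$ in probability. For nested sieves, (2.1a) holds a.s., by the strong law applied to fixed approximants.

Now let $V_1,\dots,V_M$ contain the constants and have dimension at most $m$. Take $w_j$ from Lemma A.1, and trim on $D_j=\{w_j<1\}$. Call $f$ *admissible* if $\|f\|_N\le1$.

Apply Lemma A.2 with $\delta\le1/2$ and the forms $\mu(w_jf^2)$. Use first the multipliers $u=v=w_j^{1/2}$, and then the indicators of $D_j^c$ and $D_l^c$. Outside an event of probability $Cm\exp\{-n\delta^2/(6K)\}$, we obtain

$$\|f^\circ\|^2\le\mu(w_jf^2)\le1+2\delta,\qquad|(\hat\mu-\mu)(f^\circ g^\circ)|\le2\delta\tag{A.5}$$

for $n\le N\le2n$, all $j,l$, and all admissible $f\in V_j$, $g\in V_l$. Taking $l=j$ and $g=1$, and then also $f=1$, gives

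$$|\hat\mu(f)-\mu(f^\circ)|\le2\delta+\hat\mu(1_{D_j})^{1/2}\le2\delta+(m/K+2\delta)^{1/2}.$$

When $\delta$ and $m/K$ tend to 0, these bounds yield (2.1b). They also reduce (2.1c) to showing, for each pair $j\ne l$, that

$$\Delta_N=\sup_{f,g\text{ admissible}}|\hat\mu(fg1_{\mathcal D})|\to0,\qquad\mathcal D=\{x_j\in D_j\text{ or }x_l\in D_l\}.$$

Product sets below refer to the coordinates $(x_j,x_l)$.

**PROOF OF THEOREM 3.1(i) AND (ii).** Fix $n$ and spaces of dimension at most $m$. Put $t=m/n$, $\lambda=\lambda(t)$ and $L=\lambda^{-1/7}$. Under either hypothesis we shall have $m\lambda\to0$, so we assume that $m\lambda\le1$ and $L\ge2$.

In the reduction take $K=n/L^3$ and $\delta=1/L$. Then (A.5) fails with probability at most $Cme^{-L/6}\le Cm\lambda$. Since $\lambda\ge t$, we have $t\le n^{-1/2}$ and

$$F_j(D_j)\le L^3t\le t^{4/7}\le n^{-2/7}.$$

We shall prove that, for $0<\varepsilon<1$,

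$$\operatorname{Prob}\Big\{\max_{n\le N\le2n}\Delta_N>C(\varepsilon+1/L)^{1/2}\Big\}\le Cm\lambda/\varepsilon^2.\tag{A.6}$$

Part (i) follows by taking $n=N$. For (ii), let $n$ run through the powers of 2, and use the spaces $V_{2n,j}$, with $m=m_{2n}$, for all $N\in[n,2n)$. By (A.3), $m\lambda\le4m_N\lambda(m_N/N)$ whenever $2n\le N<4n$. The failure probabilities are therefore summable, and the Borel–Cantelli lemma applies.

To prove (A.6), put $k=[n/2]$. We bound separately the contributions of observations $k+1,\dots,N$ and of observations $1,\dots,k$.

- In the first case, the *reference sample* is $1,\dots,k$ and the *test sequence* is $k+1,\dots,2n$.
- In the second case, the reference sample is $k+1,\dots,2k$ and the test sequence is $1,\dots,k$.

Each contribution is $N^{-1}$ times a sum over an initial segment of the test sequence. We condition on the reference sample.

For $f\in V_j$, let $Q_j(f)$ be the sum of $f^2$ over the reference sample. Thus $Q_j(f)\le N$ for admissible $f$. Define

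$$\kappa_j(x)=\sup\{f^2(x):Q_j(f)\le1\},\qquad a_j=\min(1,\kappa_j),\qquad A_j=\{\kappa_j>1\},$$

and likewise for $l$. If $Q_j(f)=0$, then $f$ vanishes outside $A_j$. Using a $Q_j$-orthonormal basis, we can therefore write

$$f1_{A_j^c}=\theta_f'\xi_j,\qquad|\theta_f|^2=Q_j(f),\qquad|\xi_j|^2\le a_j.$$

A point $x$ adjoined to the reference sample has leverage $\kappa_j/(1+\kappa_j)$, read as 1 when $\kappa_j=\infty$. This is at least $a_j/2$. Hence Lemma A.4(i) shows that $Z=\max\{1,\mu(a_j)/t,\mu(a_l)/t\}$ has $EZ^2\le C$. By (A.3),

$$\mu(a_ja_l)\le Z^2t\lambda.\tag{A.7}$$

*Step 1: population norms outside $A_j$.* Apply Lemma A.2 to the first $k$ test observations, with

$$u=v=1_{A_j^c},\qquad p(f)=q(f)=\mu(f^21_{A_j^c})+LQ_j(f)/k,$$

and with $k/L$ and $1/2$ in the roles of $K$ and $\delta$. Except with probability $2me^{-L/24}$, every admissible $f$ satisfies $\mu(f^21_{A_j^c})\le N/k+p(f)/2$. Consequently,

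$$\mu(f^21_{A_j^c})\le CL.\tag{A.8}$$

The same holds for $l$.

*Step 2: observations outside both $A_j$ and $A_l$.* Let $S=\mathcal D\cap(A_j^c\times A_l^c)$. The matrix $1_S\xi_j\xi_l'$ has mean squared Euclidean norm at most $\mu(a_ja_l)$. By (A.7) and Kolmogorov's inequality, all its centered partial sums along the test sequence have norm at most $\varepsilon$, except with probability $2Z^2m\lambda/\varepsilon^2$.

The contribution of $S$ is then at most $\varepsilon+\mu(|fg|1_S)$ in absolute value. Apply Lemma A.3 once for $D_j$ and once for $D_l$. With (A.8), this gives

$$\mu(|fg|1_S)\le CL\,\lambda(L^3t)^{1/2}\le CL(L^3\lambda)^{1/2}=C/L.$$

*Step 3: observations in $A_j$.* Put

$$B=\{y:\operatorname{Prob}(X_j\in A_j\mid X_l=y)>L^{-2}\}.$$

Since $F_j(A_j)\le\mu(a_j)\le Zt$, (A.3) gives

$$L^{-2}F_l(B)\le F(A_j\times B)\le ZL^{-7}\max\{F_j(A_j),F_l(B)\}.$$

We may assume that $Z<L^5$, since this fails with probability at most $CL^{-10}\le C\lambda$. The display then forces $F_l(B)\le F_j(A_j)$. It follows that $A_j\times(B\cup A_l)$ has probability at most $2Z^2t\lambda$. Except with probability $4Z^2m\lambda$, it contains no test observation.

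The remaining observations with $x_j\in A_j$ lie in $S_1=A_j\times(B\cup A_l)^c$. The matrix $1_{S_1}\xi_l\xi_l'$ also has mean squared Euclidean norm at most $\mu(a_ja_l)$. The maximal inequality of Step 2, together with (A.8), gives over the initial segment

$$N^{-1}\sum1_{S_1}g^2\le\varepsilon+\mu(1_{S_1}g^2)\le\varepsilon+L^{-2}\mu(g^21_{A_l^c})\le\varepsilon+C/L.$$

By the Cauchy–Schwarz inequality, these observations contribute at most $(\varepsilon+C/L)^{1/2}$ to $\hat\mu(|fg|)$. Observations with $x_l\in A_l$ are treated symmetrically.

Adding the contributions, and averaging the failure probabilities over the reference sample, proves (A.6). $\square$

**PROOF OF THEOREM 3.1(iii).** For some pair $j\ne l$ and infinitely many $N$, there are $[0,1]$-valued functions $a,b$ with

$$s=\max\{\mu(a),\mu(b)\}\le m_N/N,\qquad\mu(ab)>cs/m_N.$$

Put $n=[m_N/s]\ge N$. Then $s\le m_n/n$ and $\mu(ab)>c/(2n)$.

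Let $q=[m_n/4]$. For large $n$, the functions $a/32$ and $b/32$ have means at most $q/(4n)$. Apply the Neyman–Pearson lemma to each in turn. Since the marginals are continuous, we obtain sets $A,B$ with $F_j(A)=F_l(B)=q/(4n)$ and $F(A\times B)\ge c_1/n$, where $c_1\in(0,1/4]$ is fixed. Choose $R\subset A\times B$ with probability exactly $c_1/n$.

By intersecting with consecutive intervals, divide each of $A,A^c,B,B^c$ into $q$ cells of equal probability. For the other coordinates use $2q$ intervals of equal probability. The largest cell probability tends to 0. The resulting step functions therefore approximate every bounded monotone function in $\mathbf L^2$, and hence every square-integrable function.

With probability at least

$$c_1\{1-3/(4n)\}^{n-1}\ge c_1/4,$$

exactly one of the first $n$ observations lies in $R$, and no other observation shares its $j$th or its $l$th cell. The indicators of these two cells then have sample correlation 1. The sieve is nonempty with probability tending to 1, so (1.1) gives $\liminf_n\operatorname{Prob}(\hat\zeta_n^*=0)\ge c_1/4$ along these $n$.

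Finally, pass to a subsequence along which $m_n$ at least doubles. Let the spaces at stage $N$ be spanned by the constants and the step functions constructed for all $n\le N$ in this subsequence. They are nested, and their dimensions are at most $m_N$. $\square$

**PROOF OF COROLLARY 3.1a.** In a bounded regression sieve, $\sup f^2\le Cm^{1+\alpha}\|f\|^2$. If $\tau<1/(1+\alpha)$, Lemma A.2 with $u=v=1$ and $\delta=1/\log N$ gives UL2C. If $\tau<\tau_F$, then $m_N\lambda(m_N/N)=O(N^{-c})$, and Theorem 3.1 applies.

If $\tau>\tau^*$, use the preceding construction without the final nesting step, along a subsequence on which the numbers $m=m_n$ are distinct. Divide $A^c$ and $B^c$ into $m+1-q$ cells of equal probability. For all other coordinates, and all other values of $m$, use $m+1$ intervals of equal probability.

On the $k$th cell, give the $r$th basis function the value $\cos\{\pi r(k-\frac12)/(m+1)\}$, $1\le r\le m$. These vectors of values are orthogonal to one another and to the constants, and have squared length $(m+1)/2$. The smallest covariance eigenvalue is therefore at least $(m+1)/2$ times the smallest cell probability. This is $1/2$ for equal cells. Otherwise it is at least $m/(8n)$, which exceeds $m^{-\alpha}$ for large $n$ because $\tau(1+\alpha)>1$. $\square$

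**PROOF OF THEOREM 3.2.** Let $F\in\mathcal F$. We first show that (3.2) implies (2.1b) and (2.1c), in either mode of convergence. Put $\gamma=(1-\tau)/2$. In the reduction take $n=N$, $K=N^{1-\gamma}$ and $\delta=1/\log N$. Then $F_j(D_j)\le N^{-\gamma}$, and the failure probabilities are summable.

Apply Lemma A.2 with $u=v=1_{D_j^c\times D_l}$. With (A.5), it shows that a.s., for large $N$ and all admissible $f$,

$$\hat\mu(f^21_{D_j^c\times D_l})\le2C_0N^{-\gamma}+2\delta.$$

Thus $D_j^c\times D_l$ contributes $o(1)$ to $\Delta_N$. By symmetry, so does $D_j\times D_l^c$.

For $D_j\times D_l$, condition on all the values $X_j^{(i)}$. Let $z_i'$ be the rows of a matrix whose columns form an orthonormal basis for the range of the $j$th hat matrix. Then $|z_i|^2=h_{ij}$ and $\sum z_iz_i'=I$. An admissible $f$ has $f(X_j^{(i)})=N^{1/2}\theta'z_i$ for some $\theta$ with $|\theta|\le1$.

The matrices

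$$z_iz_i'\,1\{h_{ij}\le\varepsilon,\ X_l^{(i)}\in D_l\}$$

are conditionally independent and have norm at most $\varepsilon$. The sum of their conditional means has norm at most $C_0N^{-\gamma}$. By (A.2), their sum has norm at most $3\varepsilon/\gamma$, except with probability $O(N^{-2})$.

The observations in $D_j\times D_l$ with $h_{ij}\le\varepsilon$ therefore contribute at most $(3\varepsilon/\gamma)^{1/2}$ to $\hat\mu(|fg|)$. The same holds for those with $h_{il}\le\varepsilon$. When the left side of (3.2) is at most $\varepsilon$, there are no others. Since $\varepsilon$ is arbitrary, $\Delta_N\to0$. This proves the claim, and with it the last assertion of the theorem.

*(i) implies (ii).* Fix $\varepsilon,\eta\in(0,1)$. Let $r_j$ be the least nonnegative integer with $\operatorname{Prob}\{\nu_j(\varepsilon/2)>r_j\}\le\eta$. It depends on $F$ only through $F_j$. Under the product law,

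$$\operatorname{Prob}\{\nu_j(\varepsilon/2)\nu_l(\varepsilon/2)\ge r_jr_l\}\ge\eta^2,$$

so (i) forces $r_jr_l/N\to0$. Under any $F\in\mathcal F$, Lemma A.4(ii) gives

$$\operatorname{Prob}\Big\{\max_i\min(h_{ij},h_{il})>\varepsilon\Big\}\le2\eta+\frac{12C_0r_jr_l}{\varepsilon N}.$$

Hence (3.2) holds in probability, and (ii) follows.

*(ii) implies (iii).* This is Theorem 2.1.

*(iii) implies (i).* Under the product law, $U(\phi)=I$ for every $\phi\in\Phi$. Thus Assumption 1 holds, and regression problems have $\zeta^*=1$. Let $P$ and $Q$ be the $j$th and $l$th hat matrices, each minus the projection onto the constants. The largest sample correlation between the two spaces is $\|PQ\|$. By (1.1) and (iii), it tends to 0 in probability.

Write $(PQ)_{ii}=P_{ii}Q_{ii}+R_i$. Without changing the law of the sample, we may generate the $l$th coordinates in a preliminary order and then apply an independent uniform permutation $\pi$. Condition on the preliminary data, and let $Q^0$ be the corresponding matrix. Then

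$$R_i=\sum_{s\ne i}P_{is}Q^0_{\pi(i)\pi(s)}.$$

Both projections have zero row sums. Given $\pi(i)=k$, the mean of $R_i$ is therefore $P_{ii}Q^0_{kk}/(N-1)$. For a uniform permutation $\sigma$ of $n$ indices, $\operatorname{Var}(\sum b_sd_{\sigma(s)})\le\sum b_s^2\sum d_s^2/(n-1)$ [Hoeffding (1951)]. The conditional variance of $R_i$ is thus at most $P_{ii}Q^0_{kk}/(N-2)$. Averaging over $k$ and summing over $i$ gives

$$E\sum_iR_i^2\le\frac{2m_N^2}{N(N-2)}\to0.$$

Hence $\max_iP_{ii}Q_{ii}\to0$ in probability. Since $P_{ii}=h_{ij}-1/N$, and likewise for $Q$, (3.2) holds in probability.

The conditional probability that $\pi$ leaves the two sets of observations with leverage above $\varepsilon$ disjoint is at most $\exp\{-\nu_j(\varepsilon)\nu_l(\varepsilon)/N\}$. The expectation of this bound must tend to 1, which proves (i). $\square$

**PROOF OF THEOREM 3.3.** In case (a), $F$ dominates a positive multiple of the product of its marginals, which gives Assumption 1. In case (b), expand each $\phi_j$ in Hermite polynomials. Assumption 1 follows because, by Schur's product theorem, the entrywise powers of the correlation matrix have smallest eigenvalues no less than that of the matrix itself.

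*Sufficiency in case (b).* Gaussian hypercontractivity [Nelson (1973)] gives $\mu(ab)\le\{\mu(a^{1+\rho})\mu(b^{1+\rho})\}^{1/(1+\rho)}$ for nonnegative functions of two distinct coordinates. Hence $\lambda(t)\le t^{(1-\rho)/(1+\rho)}$, and Theorem 3.1(ii) applies when $\tau<(1-\rho)/2$.

*Sufficiency in case (a).* Choose $\sigma$ with $\max(0,2\tau-1)<\sigma<1/2$. For $n$ a power of 2, put $m=m_{2n}$ and $r=\lceil n^\sigma\rceil$. Let $V^0$ consist of the members of $V_{2n,j}$ that are divisible by $x^r(1-x)^r$. It has codimension at most $2r$. Such polynomials are small near the endpoints, as in the theory of Lorentz (1977).

Indeed, V. Markov's inequality on $[0,1]$ [see Rivlin (1990)] gives

$$\sup|f^{(r)}|\le\frac{(2m^2)^r}{1\cdot3\cdots(2r-1)}\sup|f|.$$

For $f\in V^0$, Taylor's theorem then yields

$$|f(x)|\le\frac{(4m^2x)^r}{(2r)!}\sup|f|\le\Big(\frac{e^2m^2x}{r^2}\Big)^r\sup|f|,$$

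and the same holds with $1-x$ in place of $x$ on the right. A nonzero $f\in V^0$ therefore attains its largest absolute value at distance at least $r^2/(e^2m^2)$ from both endpoints.

The Legendre polynomials satisfy $P_k^2(\cos\theta)\sin\theta\le2/(\pi k)$ for $k\ge1$ [Szegő (1975), Theorem 7.3.3]. By the Cauchy–Schwarz inequality, $f^2(x)\le Cm\{x(1-x)\}^{-1/2}\|f\|^2$. Thus on $V^0$,

$$\sup f^2\le K\|f\|^2,\qquad K=Cm^2/r=O(n^{2\tau-\sigma}),\qquad2\tau-\sigma<1.$$

Fix $\varepsilon\in(0,1)$. By Lemma A.2, in samples of size $n$ or $n+1$, all leverages for $V^0$ are at most $2K/n\le\varepsilon/4$, except with probability $o(n^{-3})$. The hat matrices of $V_{2n,j}$ and $V^0$ differ by a projection of rank at most $2r$. On this event, therefore, $\nu_j(\varepsilon/2)\le8r/\varepsilon$ for $V_{2n,j}$. By Lemma A.4(ii), a given observation has leverage above $\varepsilon$ in two variables with probability $O(r^2/n^2)$.

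For $n\le N\le2n$, the leverage $h_{ij}$ is at most the leverage of observation $i$ for $V_{2n,j}$ in the sample $\{1,\dots,n\}\cup\{i\}$. The probability that the left side of (3.2) exceeds $\varepsilon$ for some such $N$ is thus $O(r^2/n)$. This is summable over the powers of 2, and Theorem 3.2 applies.

*Failure for $\tau>\tau^*$.* The Chebyshev polynomial $C_k$ of degree $k$ satisfies

$$C_k(1+y)\ge\tfrac12(1+y^{1/2})^k,\qquad y\ge0.\tag{A.9}$$

Suppose that the sample values of one variable lie in $[-B,B]$, where $1\le B\le N$, and are separated by at least $N^{-4}$. Suppose also that $s$ of them exceed $z\ge0$, and that one of these, $x^*$, is at least $z+\omega$.

Take the Lagrange polynomial of degree $s-1$ that equals 1 at $x^*$ and vanishes at the other values above $z$. It is bounded by $N^{6s}$ on $[-B,B]$. Multiply it by the Chebyshev polynomial of degree $m_N-s$ for $[-B,z]$, normalized to equal 1 at $x^*$. By (A.9), the product is at most

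$$2N^{6s}\exp\{-\tfrac12(m_N-s)(\omega/B)^{1/2}\}$$

in absolute value at every other observation. This is eventually below $1/N$ provided that

$$\frac{m_N(\omega/B)^{1/2}}{s\log N}\to\infty.\tag{A.10}$$

If the same observation can be isolated in this way in two variables, then the two polynomials have sample correlation tending to 1, and (1.1) gives $\hat\zeta_N^*\to0$. It remains to choose the parameters. In both cases the marginal densities are bounded, so the separation condition holds a.s. for large $N$.

In case (a), take $B=1$, $\omega=N^{-1/2}\log N$ and $z=1-2\omega$. Almost surely, for large $N$, we have $s\le CN^{1/2}\log N$, and some observation has its first two coordinates in $[1-\omega,1]$. Condition (A.10) holds when $\tau>3/4$.

In case (b), standardize the variables and change signs so that some pair has correlation $\rho$. Choose $\sigma$ with $(1-\rho)/2<\sigma<\tau$. Take $B=\log N$, $\omega=1$ and $z=\{2(1-\sigma)\log N\}^{1/2}$. Almost surely, for large $N$, all values lie in $[-B,B]$ and $s\le2N^\sigma$, so (A.10) holds. For the chosen pair, the square $[z+1,z+2]^2$ has probability

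$$N^{-2(1-\sigma)/(1+\rho)+o(1)}.$$

Since $2(1-\sigma)<1+\rho$, it a.s. contains an observation for all large $N$. $\square$
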